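Claude

*Autonomous unpublished manuscript*

Research Article

# A Reflection Proof of the Equivalence between Fraction Function Minimization and $l_0$-Minimization on Real Polyhedra

Wang, Che, Zhou, Hou, and Li proved that, on a bounded real polyhedron, every minimizer of $\sum_i |x_i|/\sqrt{x_i^2+p}$ is a sparsest point once $p>0$ is small enough. First, we give a short proof of this theorem that uses neither extreme points nor a decomposition of the feasible set. It reflects the limit of a sequence of minimizers through the terms of that sequence. Second, we remove the boundedness assumption. Finally, we deduce the guarantees for noiseless on-grid direction of arrival (DOA) estimation with real amplitudes, no aliasing, and at most half as many sources as sensors, and for real measurements with an $l_1$ or $l_\infty$ noise bound. Like the original theorem, ours gives no numerical value for the threshold on $p$.

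## 1. Introduction

Grid-based DOA estimation from a single snapshot asks for the sparsest vector consistent with the array output. The number $\|x\|_0$ of nonzero entries is discontinuous, so Wang et al. [1] replace it by

$$
\|x\|_{g_p}=\sum_{i=1}^n g_p(x_i),\qquad g_p(t)=\frac{|t|}{\sqrt{t^2+p}},\qquad p>0. \tag{1}
$$

Their main result [1, Theorem 2] states that, under real linear inequalities and a box constraint, the minimizers of (1) are sparsest for all sufficiently small $p$. This paper gives a simpler proof of that result.

### 1.1. The Existing Proofs of Equivalence

Results of this kind were obtained for other penalties by Bradley, Mangasarian, and Rosen [2], Rinaldi, Schoen, and Sciandrone [3], Fung and Mangasarian [4], and Peng, Yue, and Li [5]. The method of [1–5] has four steps:

1. Make the objective concave, by cutting the feasible set into orthants or by passing to an auxiliary polyhedron.
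2. Use concavity to locate minimizers at extreme points.
3. Invoke the theorem that a polyhedron has finitely many extreme points.
4. Pass to the limit in the parameter on this finite set.

For equality constraints, Woodworth and Chartrand [6, Lemmas III.3 and III.4] and Li et al. [7, Section 3] obtain the finite set from linearly independent sets of columns.

The closest argument to ours is that of Le Thi et al. [8, Theorem 1]. They use a convergent subsequence to show that the surrogate minimizers lie *near* the solution set of the $l_0$ problem. For exact membership in that set, they too require a finite set of candidates.

### 1.2. The Contribution of This Paper

1. We prove [1, Theorem 2] in full without constructing a set of candidates. If minimizers $x^j$ converge to $z$, then the reflected point $2x^j-z$ is eventually feasible, and this forces $x^j=z$. Steps 1 and 3 above are replaced by the Bolzano–Weierstrass theorem and a two-case check of a linear inequality. No polyhedral theory or rank argument is needed.
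2. We remove the box constraint and deduce the two corollaries of [1], with their assumptions made explicit. An example shows that the equivalence can fail for a Euclidean noise bound.

Several ingredients are borrowed. The midpoint use of concavity is standard and appears in [1, Lemma 2] and [6]. Subsequences of minimizers are used in [8], and our last step is the one in [7, Theorem 1]. The feasibility of the reflected point expresses the classical fact that a polyhedron agrees with a cone near each of its points; see Klee [9] on local polyhedrality. The contribution is to use this local fact in place of the finiteness of the set of extreme points.

Section 2 contains the whole proof of the main theorem. Section 3 treats the applications.

### 1.3. Symbols

All optimization variables are real, and inequalities between vectors are componentwise. Subscripts denote coordinates, and the superscript $j$ indexes a sequence of vectors. A minimizer always means a global minimizer. A point is *sparsest* in a set if it minimizes $\|\cdot\|_0$ there.

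## 2. The Sparse Model and Its Analysis

### 2.1. The Model

For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $r\in\mathbb R$, let

$$
P=\{x\in\mathbb R^n: Ax\le b,\ \|x\|_\infty\le r\}. \tag{2}
$$

This set is compact and is defined by finitely many inequalities $a^Tx\le\beta$, including $\pm x_i\le r$. In [1], the problems of minimizing $\|\cdot\|_0$ and $\|\cdot\|_{g_p}$ over $P$ are called $F_0(r)$-minimization and $F_{g_p}(r)$-minimization.

We need two properties of (1). First, for each fixed $x$,

$$
\lim_{p\downarrow0}\|x\|_{g_p}=\|x\|_0. \tag{3}
$$

Second, $g_p$ is even and continuous, and $g_p''(t)=-3pt(t^2+p)^{-5/2}<0$ for $t>0$. It is therefore strictly concave on each of $(-\infty,0]$ and $[0,\infty)$. Summing over the coordinates gives

$$
\Big\|\frac{u+v}{2}\Big\|_{g_p}>\frac{\|u\|_{g_p}+\|v\|_{g_p}}{2}
\qquad\text{if } u\ne v \text{ and } u_iv_i\ge0 \text{ for all } i. \tag{4}
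$$

### 2.2. Equivalence via Reflection

**Theorem 1** ([1, Theorem 2]). *For any real $A$, $b$, and $r$, there is a constant $p^*(A,b,r)>0$ such that, whenever $0<p<p^*(A,b,r)$, every minimizer of $\|\cdot\|_{g_p}$ over $P$ is sparsest in $P$.*

*Proof.* Otherwise there are $p_j\downarrow0$ and minimizers $x^j$ of $\|\cdot\|_{g_{p_j}}$ over $P$, none of which is sparsest. After passing to a subsequence, $x^j\to z\in P$. Reflect $z$ through $x^j$ by setting

$$
v^j=2x^j-z,\qquad\text{so that } v^j\to z.
$$

Consider a constraint $a^Tx\le\beta$ of $P$. If $a^Tz<\beta$, then $v^j$ satisfies it for large $j$, by convergence. If $a^Tz=\beta$, then $a^Tv^j=2a^Tx^j-\beta\le\beta$. Hence $v^j\in P$ for large $j$. Also, for large $j$, every product $z_iv^j_i$ is nonnegative, since it is either identically zero or tends to $z_i^2>0$.

For such $j$, the minimizer $x^j$ is the midpoint of the feasible points $z$ and $v^j$. If these were distinct, (4) would give one of them a smaller objective value than $x^j$. Thus $x^j=z$ for all large $j$.

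Consequently, $\|z\|_{g_{p_j}}\le\|w\|_{g_{p_j}}$ for every $w\in P$ and all large $j$. By (3), $\|z\|_0\le\|w\|_0$. So $x^j=z$ is sparsest, a contradiction. $\square$

The proof uses the penalty only through (3) and (4). It therefore applies unchanged to $|t|^p$ with $0<p<1$, to $|t|/(|t|+p)$, and to $1-e^{-|t|/p}$.

## 3. Application to Sparse DOA Estimation

The DOA models have no box constraint. Since $\|\cdot\|_{g_p}$ is bounded, even the existence of a minimizer then needs an argument. Inequality (4) supplies both existence and a suitable box.

**Theorem 2.** *Let $A$ and $b$ be real, and suppose that $Q=\{x\in\mathbb R^n:Ax\le b\}$ is nonempty. Then $\|\cdot\|_{g_p}$ attains its minimum over $Q$ for every $p>0$. Moreover, there is $p^*(A,b)>0$ such that all its minimizers are sparsest in $Q$ whenever $0<p<p^*(A,b)$.*

*Proof.* Put $H_{p,\eta}(x)=\|x\|_{g_p}+\eta\|x\|_1$. Let $S$ consist of the points that minimize $H_{p,\eta}$ over $Q$ for some $p>0$ and $\eta\ge0$. Since $\|\cdot\|_1$ is linear on each closed orthant, (4) also holds for $H_{p,\eta}$.

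We claim that $S$ is bounded. Otherwise, choose $x^j\in S$ with $\|x^j\|_2\to\infty$ and $x^j/\|x^j\|_2\to h\ne0$. Every constraint $a^Tx\le\beta$ of $Q$ has $a^Th\le0$, so either $a^Th=0$ or $a^Tx^j\to-\infty$. Hence $x^j\pm h\in Q$ for large $j$. Likewise, for each $i$, either $h_i=0$ or $|x^j_i|\to\infty$. Hence $(x^j_i+h_i)(x^j_i-h_i)\ge0$ for large $j$. Applying (4) for $H_{p,\eta}$ to the pair $x^j\pm h$ contradicts $x^j\in S$.

Fix $p>0$. For $\eta>0$, the function $H_{p,\eta}$ is continuous and coercive, so it has a minimizer over the closed set $Q$. These minimizers lie in $S$, so they converge along some sequence $\eta\downarrow0$. Passing to the limit in the inequality that expresses their minimality shows that the limit minimizes $\|\cdot\|_{g_p}$ over $Q$.

Finally, choose $r$, depending only on $A$ and $b$, so that the set $P$ in (2) contains $S$ and one sparsest point of $Q$. Every minimizer of $\|\cdot\|_{g_p}$ over $Q$ is then a minimizer over $P$. For $p<p^*(A,b,r)$, Theorem 1 makes it sparsest in $P$, and hence in $Q$. $\square$

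Now consider a uniform linear array with $M$ sensors, spacing $d$, and wavelength $\lambda$. For a grid $\Omega=\{\alpha_1,\dots,\alpha_n\}$, column $k$ of the measurement matrix $A(\Omega)$ is

$$
(1,\omega_k,\dots,\omega_k^{M-1})^T,\qquad \omega_k=\exp\big(-2\pi\mathrm i\,d\sin(\alpha_k)/\lambda\big). \tag{5}
$$

We assume that there is no aliasing, that is, the $\omega_k$ are distinct. As in models (14), (20), and (21) of [1], the amplitude vector is real.

**Corollary 1.** *Suppose that the $\omega_k$ are distinct and $y=A(\Omega)x^*$, where $x^*\in\mathbb R^n$ has $K<(M+1)/2$ nonzero entries. For all sufficiently small $p>0$, the vector $x^*$ is the unique minimizer of both $\|\cdot\|_0$ and $\|\cdot\|_{g_p}$ over $\{x\in\mathbb R^n:A(\Omega)x=y\}$.*

*Proof.* If $x$ is feasible and $\|x\|_0\le K$, then $x-x^*$ is a null vector of $A(\Omega)$ with at most $2K\le M$ nonzero entries. By the Vandermonde determinant, any set of at most $M$ of the columns (5) is linearly independent. Thus $x=x^*$, and $x^*$ is the only sparsest point. Taking real and imaginary parts describes the feasible set by finitely many real linear inequalities, so Theorem 2 applies. $\square$

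**Corollary 2.** *Let $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$, $\varepsilon\ge0$, and $f\in\{1,\infty\}$. Suppose that $\{x\in\mathbb R^n:\|Ax-y\|_f\le\varepsilon\}$ is nonempty. For all sufficiently small $p>0$, minimizers of $\|\cdot\|_{g_p}$ over this set exist, and all are sparsest in it.*

*Proof.* The constraint says that $s^T(Ax-y)\le\varepsilon$ for all $s$ in a finite set. This set is $\{-1,1\}^m$ when $f=1$, and it consists of the signed coordinate vectors when $f=\infty$. Apply Theorem 2. $\square$

For complex measurements, Corollary 2 applies when the norm is taken of the stacked real and imaginary parts of the residual. The next example shows that it does not extend in general to $f=2$ or to the complex modulus.

**Example 1.** Consider the disk $\|x-(2,1)^T\|_2\le1$, which can also be written as $|x_1+\mathrm i x_2-(2+\mathrm i)|\le1$. Its only sparsest point is $z=(2,0)^T$. For $0\le s\le1$, the point $x(s)=(2-s,s^2)^T$ is feasible, because $s^2+(1-s^2)^2\le1$. For each fixed $p>0$, as $s\downarrow0$,

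$$
\|x(s)\|_{g_p}=\|z\|_{g_p}-\frac{p}{(4+p)^{3/2}}\,s+O(s^2).
$$

Hence $z$ is not a minimizer for any $p>0$. The step of Theorem 1 that fails is the feasibility of the reflected point: reflecting $z$ through any other boundary point leaves the disk.

## 4. Conclusion

On a bounded real polyhedron, a convergent sequence of fraction function minimizers is eventually constant, as one reflection and strict concavity show. The equivalence theorem of [1] then follows by letting $p\downarrow0$. The same midpoint inequality extends the result to unbounded real polyhedra. The argument does not compute $p^*$; data-dependent bounds for other penalties under equality constraints are given in [5, 7].
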